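# A Window of Asymmetry in Which a Lightly Loaded Hopfield Model Has Only Spurious Fixed Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random synaptic asymmetry is commonly expected to remove the spurious fixed points of an associative memory and to spare the memories. We ask which kind of fixed point lasts longer in the Hopfield model with load $\alpha$ and an added Gaussian antisymmetric matrix of strength $k$. We prove that at small $\alpha$, with probability tending to one as the network grows, it is the spurious kind. No fixed point has overlap 0.9 or more with a memory once $k^2>\alpha+o(\alpha)$. Exponentially many fixed points, nearly orthogonal to all the memories, exist for every $k>0$ below the sharp threshold $k^2=\alpha\ln(2/\pi e\alpha)+o(\alpha)$. Above it there are no fixed points at all. Between the two values, the synchronous dynamics started at overlap at least 0.9 stays near the memory forever but never comes to rest. The exclusion of retrieval fixed points follows from a lower bound on the crosstalk of a fixed point, which holds at every load when $k^2>\alpha$.

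## I. Introduction

The Hopfield network [1] has many fixed points that are unrelated to its memories, so coming to rest does not show that anything has been recalled. Parisi [2] proposed that asymmetric synapses could supply the missing signal. They would turn spurious states into irregular motion, and only a successful recall would end in a stationary state.

A simple setting for this proposal is the Hebb matrix plus a random antisymmetric matrix of strength $k$. Singh, Chengxiang and Dasgupta calculated its average number of fixed points [3]. They later observed in simulations that asymmetry delays convergence to spurious fixed points more than convergence to memories [4]. Singh [5] found the same for synchronous dynamics and solved its first two time steps. In that solution the feedback of a neuron on itself, the order parameter $k^{21}$, is proportional to $\alpha-k^2$, where $\alpha$ is the load. All the simulations of Ref. [5] have $k^2<\alpha$.

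This change of sign suggests a question. As the asymmetry grows, do the memories really keep their fixed points longer than the spurious states do? We show that at low load they do not. Retrieval fixed points are absent beyond $k^2\simeq\alpha$, while spurious ones survive up to

$$k_c^2=\alpha\ln\frac{2}{\pi e\alpha}.$$

The ratio $k_c^2/\alpha$ diverges as $\alpha\to0$. Between the two values the memories are still recalled, but every stationary state is an error.

The closest earlier results concern averages over the disorder. They are due to Gardner [6] for the symmetric model, to Treves and Amit [7] for asymmetric dilution, and to Ref. [3] for the present model. For the asymmetric spin glass, Gutfreund, Reger and Young [8] found that the average number of fixed points stops growing exponentially when the correlation of $J_{ij}$ and $J_{ji}$ reaches zero. The quantity $k_c^2/2$ is the low-load form of Gardner's exponent. Both of our values of $k$ should be implicit in the saddle point equations of Ref. [3], and we claim no priority for the averaged exponent.

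A large average, however, does not show that a typical network has even one fixed point, and for $k>0$ there is no energy function to provide one. Ref. [3] compared typical and average numbers numerically. The rigorous results of Refs. [9–11] treat retrieval and mixture states for symmetric couplings. Here we prove the existence, the low-load exponent and the point of disappearance of exact fixed points in a typical asymmetric network with binary patterns.

Our existence proof combines second moments, concentration and Lindeberg replacement. Dandi, Gamarnik and Zdeborová [12] used these tools for symmetric spin glasses, allowing $o(N)$ violated constraints. Minzer, Sah and Sawhney [13] obtained exactly stable bisections of a random graph. We reach exact fixed points by keeping all errors in the exponents polylogarithmic in $N$.

Section II defines the model and states two moment estimates. Section III gives the results, and Section IV discusses their scope. The proofs are in Appendices A–C.

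## II. Moment Method

The network has $N$ neurons $\sigma_i=\pm1$ and $p=\alpha N$ patterns. The patterns are the columns of an $N\times p$ matrix $\Xi=(\xi_i^\mu)$ of independent uniform signs, whose rows we denote by $\xi_i$. The synaptic matrix is

$$J=\frac1N\Xi\Xi^T-\alpha I+kA,\qquad k>0. \tag{1}$$

Here $A$ is antisymmetric and independent of $\Xi$, with independent centered Gaussian entries of variance $1/N$ above the diagonal. Note that $J_{ii}=0$. The dynamics is $\sigma^{t+1}=\mathrm{sgn}(J\sigma^t)$.

The overlaps are $m(\sigma)=\Xi^T\sigma/N$, and the stability of neuron $i$ is

$$\lambda_i(\sigma)=\sigma_i(J\sigma)_i=\sigma_i\,\xi_i\cdot m(\sigma)-\alpha+k\sigma_i(A\sigma)_i. \tag{2}$$

Almost surely no stability vanishes. A neuron is *unstable* if $\lambda_i<0$, and a fixed point is a configuration with no unstable neuron.

"With high probability" (whp) refers to $N\to\infty$ at fixed $\alpha$ and $k$. Our estimates are locally uniform in these parameters, so the rounding of $\alpha N$ is harmless. We use the standard limits $\|\Xi\|/\sqrt N\to1+\sqrt\alpha$ and $\|A\|\to2$ [14]. Thus whp $|m(\sigma)|\le L:=2+\sqrt\alpha$ for all $\sigma$.

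We write $\ell=\ln(1/\alpha)$, $h$ for the binary entropy in nats, and $\Phi$ for the normal distribution function. Error terms such as $o(\alpha)$ and $o_\alpha(1)$ refer to $\alpha\to0$. They are uniform in $0<k^2\le2\alpha\ell$ and hold for all large $N$.

**Upper estimate.** Define the *crosstalk* of a configuration by

$$r(\sigma)=\sum_{\mu:\ |m_\mu|\le N^{-1/4}}m_\mu(\sigma)^2 .$$

For $0<\theta<1$ and a closed interval $I\subset[0,L^2]$, let

$$Y_\theta(I)=\sum_{\sigma:\ |m(\sigma)|\le L,\ r(\sigma)\in I}\ \prod_i\big(\theta+\mathbf 1\{\lambda_i(\sigma)>0\}\big).$$

This sum is controlled by the function

$$B(r)=\frac\alpha2\ln\frac r\alpha-\frac{(r-\alpha)(\alpha+k^2)}{2(r+k^2)},\qquad B'(r)=\frac{(r-\alpha)(\alpha r-k^4)}{2r(r+k^2)^2}. \tag{3}$$

**Lemma 1.** *For all $\alpha,k>0$ there is $c_1>0$ such that, for every continuous $y:I\to[-1,1]$,*

$$\limsup_{N\to\infty}\frac{\ln EY_\theta(I)}N\le2\theta+\sup_{r\in I}\left\{B(r)+\frac{y^2-2y(r-\alpha)}{2w^2}+\sqrt{\frac2\pi}\,\frac{y_+}{w}-c_1y_-\right\}, \tag{4}$$

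*where $y=y(r)$, $y_\pm=\max(\pm y,0)$ and $w^2=r+k^2$.*

**Lower estimate.** Put $\Lambda=\ln^2N$ and $\kappa=\alpha^2$. Fix a smooth convex function $\phi$, with bounded derivatives of orders one to four, such that $\phi(x)\ge(3\kappa-x)_+$ and $\phi(x)=0$ for $x\ge4\kappa$. A mollification of $(3\kappa-x)_+$ will do. Let $\omega(x)=\sqrt{1+x^2}$ and $\zeta(x)=(|x|-\Lambda)_+^5$. For a number $\bar r$, define the nonnegative penalties

$$V(\sigma)=\Lambda\sum_i\phi(\lambda_i)+\Lambda\,\omega(N|m|^2-N\bar r)+\sum_\mu\zeta(\sqrt N m_\mu),$$

$$W(\sigma)=\sum_i\phi(\lambda_i+2\kappa)+\sum_\mu\zeta(\sqrt N m_\mu).$$

If $W$ is small, then almost every neuron is stable with a margin and every overlap is small.

**Lemma 2.** *Fix $\varepsilon\in(0,1)$, let $\alpha$ be sufficiently small, and let $0<k^2\le k_c^2-\varepsilon\alpha$. There are numbers $\bar r$, $s=\frac12(k_c^2-k^2)+o(\alpha)$ and $K=\Lambda^{O(1)}$, depending on $N$, such that*

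$$E\sum_\sigma e^{-V-W}\ge e^{Ns-K},\qquad E\Big(\sum_\sigma e^{-V}\Big)^2\le e^{2Ns+K}. \tag{5}$$

*The bounds are uniform for $k$ bounded away from zero in this range.*

## III. Results

We have $B(\alpha)=B'(\alpha)=0$ and $B''(\alpha)=(\alpha-k^2)/[2\alpha(\alpha+k^2)]$. The curvature therefore has the sign of the feedback found in Ref. [5]. For $k^2>\alpha$, Eq. (3) shows that $B$ has exactly one further zero $r_*$, that

$$r_*>k^4/\alpha ,$$

and that $B<0$ on $(0,r_*)\setminus\{\alpha\}$.

**Theorem 1 (any load).** *Let $k^2>\alpha>0$ and $r_0<r_*$. There is $c>0$ such that whp every configuration with $r(\sigma)\le r_0$ has at least $cN$ unstable neurons. In particular, whp there is no fixed point if $k^2\ge\alpha+\sqrt\alpha$.*

At low load a retrieved memory has crosstalk close to $\alpha$, so it lies in the forbidden range.

**Theorem 2 (memories).** *For every $\varepsilon\in(0,1)$ there is $\alpha_0>0$ such that the following hold for $\alpha<\alpha_0$ and $k^2\ge(1+\varepsilon)\alpha$.*

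*(a) Whp no fixed point has $|m_\nu|\ge0.9$ for any $\nu$.*

*(b) Suppose also that $k^2\le2\alpha\ell$. There are $c,t_0>0$, independent of $N$, such that whp, for every $\nu$, every trajectory with $m_\nu(\sigma^0)\ge0.9$ and all $t\ge t_0$,*

$$m_\nu(\sigma^t)\ge1-Ck^2,\qquad \#\{i:\sigma_i^{t+1}\ne\sigma_i^t\}\ge cN .$$

*Here $C$ is an absolute constant.*

The main result is that the spurious fixed points last much longer.

**Theorem 3 (spurious states).** *For every $\varepsilon\in(0,1)$ there is $\alpha_0>0$ such that, for $\alpha<\alpha_0$, the number $\mathcal N$ of fixed points behaves as follows.*

*(a) If $k^2\ge k_c^2+\varepsilon\alpha$, then whp $\mathcal N=0$.*

*(b) If $0<k^2\le k_c^2-\varepsilon\alpha$, then whp*

$$\Big|\frac1N\ln\mathcal N-\frac{k_c^2-k^2}2\Big|\le\frac{\varepsilon\alpha}4 .$$

*The same estimate holds for the number of fixed points with $\max_\mu|m_\mu|\le N^{-1/3}$.*

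Table I collects these statements.

**Table I.** Fixed points of a typical large network at low load. The boundaries are understood up to $o(\alpha)$.

| Asymmetry | Overlap at least 0.9 with a memory | Nearly orthogonal to all memories |
|---|---|---|
| $0<k^2<\alpha$ | not decided here | exponentially many |
| $\alpha<k^2<k_c^2$ | none | exponentially many |
| $k^2>k_c^2$ | none | none |

Ref. [5] counts a retrieval as correct when it ends at a fixed point with overlap above 0.95. In the middle row this event is whp impossible from every initial state, although the memory is held accurately for all time.

## IV. Summary and Discussions

At low load, no value of $k>0$ removes the spurious fixed points while keeping the retrieval ones, and a whole interval of values does the opposite. Fixed points do not depend on the order of updating, so this conclusion also holds for sequential dynamics. It limits the use of exact convergence as a test of recall. It does not exclude tests based on the amount of residual activity.

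Three restrictions should be noted. First, we have not proved that retrieval fixed points exist for $0<k^2<\alpha$, so only the upper end of the window is shown to be sharp. Second, we do not estimate the basins of the spurious fixed points, and typical trajectories may never find them. Third, the limit $N\to\infty$ is taken before $\alpha\to0$. The one-step formula of Ref. [5] indicates that a given pattern is itself usually a fixed point until $N$ reaches roughly $\exp[1/(2\alpha+2k^2)]$. Our results do not conflict with the simulations reported there, which have $\alpha=0.1$ and $k^2\le0.04$.

## Appendix A: Exclusion of Fixed Points

### 1. Proof of Lemma 1

By gauge symmetry all $2^N$ configurations contribute equally, so take $\sigma=(1,\dots,1)$. Fix an admissible value $v$ of $m$. Write $v=v'+v''$, where $v''$ keeps the coordinates of modulus at most $N^{-1/4}$. Then $r=|v''|^2$, and $v'$ has at most $L^2\sqrt N$ nonzero coordinates. Put

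$$\gamma=(r-\alpha-y)/w^2,\qquad t=1-\gamma .$$

These numbers are bounded, and all errors below are uniform in $v$.

*Average over $A$.* The vector $A\sigma$ has covariance $I-\sigma\sigma^T/N$. It is therefore distributed as $(g_i-\bar g)_i$, where the $g_i$ are independent standard Gaussians with empirical mean $\bar g$. This vector is independent of $\bar g$. The event $\bar g\ge k\gamma$ has probability at least $e^{-Nk^2\gamma^2/2-o(N)}$, and on it $g_i-\bar g\le g_i-k\gamma$. Hence, when $m=v$,

$$E_A\prod_i(\theta+\mathbf 1\{\lambda_i>0\})\le e^{Nk^2\gamma^2/2+o(N)}\prod_i\psi(\xi_i\cdot v), \tag{A1}$$

where $\psi(x)=\theta+\Phi\big((x-\alpha-k^2\gamma)/k\big)$.

*Tilting the rows.* Let $P_v$ make the rows independent, each with density $\psi(\xi\cdot v)e^{t\xi\cdot v''}/M$ with respect to the uniform law. Here $M$ is the normalization. Then

$$E\Big[\mathbf 1\{m=v\}\prod_i\psi(\xi_i\cdot v)\Big]=M^Ne^{-Ntr}P_v(m=v). \tag{A2}$$

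Under the exponential tilt alone, $\xi\cdot v''$ is a sum of independent terms bounded by $N^{-1/4}$, with mean $tr+o_N(1)$ and variance $r+o_N(1)$. Since $tr-\alpha-k^2\gamma=y$, the central limit theorem gives

$$M=e^{t^2r/2}\big[\theta+E\,\Phi((X+y)/w)\big]+o_N(1),\qquad X=\xi\cdot v' .$$

The variable $X$ is symmetric. With $g$ an independent standard Gaussian,

$$2E\,\Phi\Big(\frac{X+y}w\Big)=1+\mathrm{sgn}(y)\,P(|X+wg|\le|y|)\le1+\sqrt{\frac2\pi}\frac{y_+}w-c_1y_- . \tag{A3}$$

For $y<0$ we used $P(|X|\le2L)\ge3/4$ and $k^2\le w^2\le L^2+k^2$.

*The point probability.* The function $\ln\psi$ is Lipschitz. So flipping coordinate $\mu$ of a row changes its probability under $P_v$ by a factor at most $e^{C|v_\mu|}$. Given the first $\mu-1$ patterns, $Nm_\mu$ is therefore a sum of $N$ independent signs with means $O(|v_\mu|)$. If their total variance is $D$, Fourier inversion bounds every atom of the sum by

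$$\frac1\pi\int_{-\pi/2}^{\pi/2}e^{-(D/2)\sin^2u}\,du .$$

For $|v_\mu|\le N^{-1/4}$ this equals $(1+o_N(1))\sqrt{2/\pi N}$. For the remaining coordinates we use the bound 1. Thus

$$P_v(m=v)\le(2/\pi N)^{p/2}e^{o(N)}. \tag{A4}$$

*Summation over $v$.* There are $e^{o(N)}$ choices of $v'$. The vector $v''$ lies in a lattice of spacing $2/N$ and dimension $p-O(\sqrt N)$. For fixed $r>0$, the lattice cells of the points with $|v''|^2\le r$ lie in a ball of radius $\sqrt r+\sqrt p/N$. Comparing volumes, there are at most $(\pi eNr/2\alpha)^{p/2}e^{o(N)}$ such $v$.

Divide $I$ into short intervals, combine this count with (A1)–(A4), and let the lengths tend to zero after $N\to\infty$. The exponent at $r$ is at most

$$\frac\alpha2\ln\frac{er}\alpha+\frac{k^2\gamma^2}2-tr+\frac{t^2r}2+2\theta+\sqrt{\frac2\pi}\frac{y_+}w-c_1y_- .$$

The first four terms equal

$$\frac\alpha2\ln\frac r\alpha-\frac{r-\alpha}2+\frac{(r-\alpha-y)^2}{2w^2}=B(r)+\frac{y^2-2y(r-\alpha)}{2w^2}. \tag{A5}$$

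This proves (4). ∎

### 2. Proof of Theorem 1

On $|r-\alpha|\le\eta$ choose $y=-\eta$. For small $\eta$, the supremum in (4) is at most $3\eta^2/2k^2-c_1\eta<0$. On the rest of $[0,\min(r_0,L^2)]$ choose $y=0$. There $B$ is bounded above by a negative constant.

For small $\theta$, the total expectation of $Y_\theta$ over these intervals is therefore at most $e^{-c'N}$ for some $c'>0$. A configuration with fewer than $cN$ unstable neurons contributes at least $\theta^{cN}$. Markov's inequality proves the claim with $c=c'/(2\ln(1/\theta))$.

If $k^2\ge\alpha+\sqrt\alpha$, then $r_*>(1+\sqrt\alpha)^2$. The last assertion follows because $r(\sigma)\le\|\Xi\|^2/N$. ∎

### 3. Upper bounds in Theorem 3

The quantity $B(L^2)$ decreases with $k$, and for small $\alpha$ it is negative at $k^2=2\alpha\ell$. Thus $r_*>L^2$ for $k^2\ge2\alpha\ell$, and Theorem 1 excludes all fixed points.

Now let $k^2\le2\alpha\ell$ and $r_1=2/\pi+\varepsilon/10$. We apply Lemma 1 on three intervals, with $\theta$ arbitrarily small.

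- On $[r_1,L^2]$ we have $B\le o_\alpha(1)$ and $(r-\alpha)/w\ge\sqrt{r_1}-o_\alpha(1)$. Since $r_1>2/\pi$, a small constant $y>0$, depending only on $\varepsilon$, makes (4) negative. Whp no fixed point lies here.
- On $[\alpha,r_1]$ take $y=0$. By (3), $B\le\max\{0,B(r_1)\}$.
- On $[0,\alpha]$ take $y=r-\alpha$. By (A5), the supremum is at most zero.

Finally,

$$B(r_1)=\frac{k_c^2-k^2}2+\frac\alpha2\ln\Big(1+\frac{\pi\varepsilon}{20}\Big)+o(\alpha).$$

Markov's inequality gives the upper bound in (b). In case (a) we have $B(r_1)<0$, so $r_*>r_1$, and Theorem 1 excludes the remaining interval $[0,r_1]$. ∎

### 4. Proof of Theorem 2

By the preceding subsection we may assume $k^2\le2\alpha\ell$. We use a contraction argument of the kind introduced by Komlós and Paturi [10].

Make a gauge transformation so that $\xi_i^\nu=1$ for all $i$, and let $\xi_i'$ be row $i$ without coordinate $\nu$. Whp, for every $\nu$ and every set $S$ of $uN$ sites,

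$$\frac1N\Big|\sum_{i\in S}\xi_i'\Big|\le a(u):=\sqrt u\,\big(\sqrt\alpha+\sqrt{2h(u)}+2N^{-1/4}\big). \tag{A6}$$

Indeed, the coordinates of $|S|^{-1/2}\sum_S\xi_i'$ are independent, and their even moments are at most the Gaussian ones. So the Chernoff bound $P(\chi_p^2\ge p+2\sqrt{px}+2x)\le e^{-x}$ [15] applies to the squared norm. Take $x=Nh(u)+\sqrt N$ and sum over $S$ and $\nu$.

Since $2h(0.05)<0.398$, for small $\alpha$ we have $a(u)\le\sqrt{0.4u}$ whenever $u\le0.05$.

Suppose $\sigma$ has $\delta N$ errors, with $\delta\le0.05$. The vector $m'$ of its other overlaps satisfies $|m'|\le a(1)+2a(\delta)$. Its fields are

$$(J\sigma)_i=1-2\delta+\xi_i'\cdot m'-\alpha\sigma_i+k(A\sigma)_i .$$

Sum over any $uN\le0.05N$ sites with negative field. Using $\|A\|\le3$, we get

$$(0.9-\alpha)u\le a(u)\,[a(1)+2a(\delta)]+3k\sqrt u .$$

As $a(1)\le k$, this gives $\sqrt u\le0.9\sqrt\delta+5k$. For small $\alpha$ the right side is less than $0.95\sqrt{0.05}$. There are therefore fewer than $0.05N$ sites with negative field, and we may take all of them. The error fractions along a trajectory thus obey

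$$\sqrt{\delta_{t+1}}\le0.9\sqrt{\delta_t}+5k .$$

Hence $\sqrt{\delta_t}\le51k$ for $t\ge t_0(k)$, which is the bound on the overlap. At these times

$$\sqrt{r(\sigma^t)}\le a(1)+2a(\delta_t)\le\sqrt\alpha+O(\alpha\ell^{3/2}).$$

So $r(\sigma^t)\le(1+\varepsilon)\alpha<k^4/\alpha<r_*$, and Theorem 1 provides $cN$ flips at each step. This proves (b). Part (a) follows from (b) and the symmetry $\sigma\to-\sigma$. ∎

## Appendix B: Calculation of the Moments

We prove Lemma 2. In Subsections 1–4 the entries of $\Xi$ are standard Gaussians, with $J$ and $\lambda_i$ still defined by (1) and (2). Subsection 5 returns to binary patterns.

### 1. Parameters and the law of the fields

Let $f=e^{-\Lambda\phi}$. For large $N$,

$$\int|f(u-\alpha)-\mathbf 1\{u>\alpha\}|\,du=O(\alpha^2).$$

Choose $\bar r$ to solve

$$\bar r=\frac{E[Uf(U-\alpha)]}{Ef(U-\alpha)},\qquad U\sim N(0,w^2),\quad w^2=\bar r+k^2. \tag{B1}$$

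On $[1/2,1]$ the right side is continuous and equals $\sqrt{2\bar r/\pi}+O(\alpha\ell)$. So there is a solution $\bar r=2/\pi+O(\alpha\ell)$. Define

$$z_1=2Ef(U-\alpha),\qquad \beta(x)=\frac\alpha2\ln\frac{ex}\alpha-\frac{k^2x}{2(x+k^2)},\qquad s=\beta(\bar r)+\ln z_1 .$$

Then $z_1=1-\alpha+o(\alpha)$, and $s=\frac12(k_c^2-k^2)+o(\alpha)\ge\varepsilon\alpha/3$.

Let $\Sigma$ be an $N\times n$ matrix, $n=1$ or $2$, whose columns are linearly independent configurations. Put

$$Q=\frac{\Sigma^T\Sigma}N,\qquad R=\frac{\Sigma^T\Xi\Xi^T\Sigma}{N^2},\qquad \mathbf U=(J+\alpha I)\Sigma,\qquad T=\frac{\Sigma^T\mathbf U}N=R+\frac kN\Sigma^TA\Sigma .$$

Let $\Pi$ project orthogonally to the columns of $\Sigma$. The Gaussian matrices $\Pi\Xi$, $\Sigma^T\Xi$, $\Pi A\Sigma$ and $\Sigma^TA\Sigma$ are independent. Consequently, given $T$, the matrix $\mathbf U$ has the law of a matrix $\mathbf G$ with independent $N(0,\Gamma)$ rows, conditioned on $\Sigma^T\mathbf G/N=T$. Here $\Gamma=R+k^2Q$, and $R$ is the symmetric part of $T$.

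Thus for nonnegative functions $F_1,F_2$,

$$E[F_1(T)F_2(\mathbf U)]=\int F_1(T)\,\frac{P(T)}{P_\Gamma(T)}\,P_\Gamma^{F_2}(T)\,dT. \tag{B2}$$

In this formula $P$ is the density of $T$, and $P_\Gamma$ is the density of $\Sigma^T\mathbf G/N$. The last factor is the density of $\Sigma^T\mathbf G/N$ when the law of $\mathbf G$ is weighted by $F_2$, without normalization.

The matrix $NR$ is Wishart with $p$ degrees of freedom and covariance $Q$. For $n=2$, with columns $\sigma,\tau$ of overlap $q$, the variable $a=\sigma^TA\tau/N$ is independent of $R$ and has variance $(1-q^2)/N$. Stirling's formula gives

$$\frac1N\ln\frac{P(T)}{P_\Gamma(T)}=\frac\alpha2\ln\frac{e^n\det R}{\alpha^n\det Q}-\frac{\mathrm{tr}\,Q^{-1}R}2-\frac{a^2}{2(1-q^2)}+\frac{\mathrm{tr}\,Q^{-1}T\Gamma^{-1}T^T}2+O\Big(\frac{\ln N}N\Big), \tag{B3}$$

uniformly on compact sets where $R$ and $Q$ are positive definite. For $n=1$ the term in $a$ is absent, and the main part is $\beta(T)$.

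### 2. The first moment

Given $|m|$, the direction of $m$ is uniform and independent of $\mathbf U$. So when $|m|^2\le1$, all the terms $\zeta$ vanish with conditional probability at least $1/2$.

In (B2), restrict to $|T-\bar r|\le1/N$, where the penalty $\Lambda\omega$ is at most $\sqrt2\Lambda$. Take $\sigma=(1,\dots,1)$ and the single-site weight $f(u-\alpha)e^{-\phi(u-\alpha+2\kappa)}$. This differs from $f(u-\alpha)$ by at most $e^{-\kappa\Lambda}=o(1/N)$. By (B1), the weighted single-site measure has mass $z_1/2+O(1/N)$ and normalized mean $\bar r+O(1/N)$.

The normalized single-site laws have uniformly bounded densities and third moments. By the local central limit theorem for densities [16], the density of the empirical mean at $T$ is of order $\sqrt N$. Hence

$$2^NEe^{-V-W}\ge e^{Ns-O(\Lambda)}. \tag{B4}$$

### 3. The second moment

Let $Z=\sum_\sigma e^{-V(\sigma)}$. Since $V(-\tau)=V(\tau)$, it suffices, up to a factor 2, to consider pairs that differ at $dN\le N/2$ sites. Their overlap is $q=1-2d\ge0$.

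Put $d_0=\alpha/\ell^2$. As $h(d_0)=o(\alpha)$, pairs with $d<d_0$ contribute at most $e^{Ns}EZ$.

Suppose $d\ge d_0$, and drop the penalties $\zeta$. We may assume

$$|T_{jj}-\bar r|\le\alpha d_0/2,\qquad T_{11}\pm T_{21}\ge\alpha(1\pm q),\qquad T_{22}\pm T_{12}\ge\alpha(1\pm q). \tag{B5}$$

The last four inequalities say that the stabilities of each configuration have nonnegative sums over the agreement set and over the disagreement set. Both sets have at least $d_0N$ sites. If any condition in (B5) fails, then $V(\sigma)+V(\tau)\ge c\Lambda N$ with $c=c(\alpha)>0$. The total contribution of these cases is at most $4^Ne^{-c\Lambda N}\le1$.

With $(U_1,U_2)\sim N(0,\Gamma)$, define

$$z_\pm=E[f(U_1-\alpha)f(\pm U_2-\alpha)],\qquad z_2=2(z_++z_-),\qquad \bar d=\frac{z_-}{z_++z_-}.$$

Take $F_2(\mathbf U)=\prod_if(\sigma_i\mathbf U_{i1}-\alpha)f(\tau_i\mathbf U_{i2}-\alpha)$. Then

$$P_\Gamma^{F_2}(T)\le N^{O(1)}z_+^{(1-d)N}z_-^{dN}.$$

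To see this, fix all rows except one in the agreement set and one in the disagreement set. These two rows have bounded densities and determine $T$ by an invertible affine map. Also, $z_\pm$ are bounded below independently of $N$.

Summing over the pairs at distance $dN$ produces the factor

$$2^N\binom N{dN}z_+^{(1-d)N}z_-^{dN}\le z_2^Ne^{-ND(d\|\bar d)},$$

where $D$ is the binary relative entropy.

Under (B5), $T$ is bounded. Moreover $R$ has eigenvalues at least $\alpha d_0$, and this remains true as its diagonal entries are moved to $\bar r$. The main part of (B3) and $\ln z_\pm$ are therefore Lipschitz in these entries, uniformly in $N$. The penalty $\Lambda N\sum_j|T_{jj}-\bar r|$ dominates the resulting change, because $\Lambda\to\infty$. For an upper bound we may thus evaluate the integrand at $T_{11}=T_{22}=\bar r$.

Put $x_\pm=(\bar r\pm R_{12})/(1\pm q)$, and let $b$ be the correlation coefficient of $\Gamma$. Then

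$$x_\pm\ge\frac\alpha2,\qquad(1-d)x_++dx_-=\bar r,\qquad x_\pm+k^2=w^2\,\frac{1\pm b}{1\pm q}. \tag{B6}$$

In the basis $(1,\pm1)/\sqrt2$ the matrices $Q,R,\Gamma$ are diagonal, and the main part of (B3) becomes

$$\beta(x_+)+\beta(x_-)-\frac{a^2}{2(1-q^2)}\,\frac{x_+x_--k^4}{(x_++k^2)(x_-+k^2)} .$$

The last term can be dropped, since $x_+x_-\ge\alpha\bar r/2>k^4$. The exponent is therefore at most $2s+\Delta$, where

$$\Delta=\beta(x_+)+\beta(x_-)-2\beta(\bar r)+\ln(z_2/z_1^2)-D(d\|\bar d).$$

We show next that $\Delta\le0$. This gives $EZ^2\le2e^{Ns}EZ+N^{O(1)}e^{2Ns}$. Since $EZ\le(EZ^2)^{1/2}$, it follows that

$$EZ^2\le N^{O(1)}e^{2Ns}. \tag{B7}$$

### 4. The inequality $\Delta\le0$

Let $F_\pm(u)=f(u-\alpha)\pm f(-u-\alpha)$ and $\bar q=1-2\bar d$. Then

$$z_2=E[F_+(U_1)F_+(U_2)],\qquad z_2\bar q=E[F_-(U_1)F_-(U_2)].$$

The functions $F_+-1$ and $F_--\mathrm{sgn}$ are bounded by 1 and have $L^1(du)$ norms $O(\alpha)$. Also $F_+\le1+o_N(1)$, so $z_2\le(1+o_N(1))z_1$. Uniformly in $b$, therefore,

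$$\ln(z_2/z_1^2)\le\alpha+o(\alpha),\qquad \bar d=\pi^{-1}\arccos b+O(\alpha). \tag{B8}$$

When $|b|$ is bounded away from 1, we have the finer estimates

$$z_2-z_1^2=O(\alpha^2b^2),\qquad \bar q=\frac2\pi\arcsin b+O(\alpha|b|). \tag{B9}$$

Both follow by differentiating the Gaussian density in $b$. The difference $z_2-z_1^2$ is the covariance of $F_+(U_1)-1$ and $F_+(U_2)-1$. It is even in $b$, vanishes at zero, and has second derivative $O(\alpha^2)$. The difference $z_2\bar q-(2/\pi)\arcsin b$ vanishes at zero and has first derivative $O(\alpha)$.

Suppose that $\Delta>0$. Since $x_\pm\le\bar r/d_0$, we must have $D(d\|\bar d)=O(\alpha\ell)$. The inequality $D(d\|\bar d)\ge(\sqrt d-\sqrt{\bar d})^2$ and (B8) then give

$$\arccos b\le C(d+\alpha\ell),\qquad q-\bar q=o_\alpha(1), \tag{B10}$$

with $C$ absolute. Fix a sufficiently small $\delta\in(0,\varepsilon/8]$, independent of $\alpha$.

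*Case 1: $d_0\le d\le\delta$.* By (B6) and (B10),

$$x_-\le C'(d+\alpha^2\ell^2/d)\le0.01 .$$

Hence $\bar r\le x_+\le\bar r/(1-d)$, which gives $\beta(x_+)-\beta(\bar r)\le\alpha\delta$.

For fixed $x<\bar r$, the difference $\beta(x)-\beta(\bar r)$ increases with $k$. To bound it we may take $k^2=k_c^2-\varepsilon\alpha$, keeping $\bar r$ fixed. Then $\beta(\bar r)=\alpha+\varepsilon\alpha/2+o(\alpha)$.

The derivative $\beta'(x)$ has the sign of $\alpha(x+k^2)^2-k^4x$. So $\beta$ has a single local maximum. It lies at $x=\alpha(1+O(1/\ell))$, and the value there is $o(\alpha)$. At the endpoint,

$$\beta(0.01)=\frac\alpha2\Big[\ln\frac{0.01\,\pi e^2}2+\varepsilon+o_\alpha(1)\Big]<0 .$$

Thus $\beta(x_-)-\beta(\bar r)\le-\alpha-\varepsilon\alpha/2+o(\alpha)$. With (B8), this gives $\Delta\le\alpha\delta-\varepsilon\alpha/2+o(\alpha)<0$, a contradiction.

*Case 2: $\delta\le d\le1/2$.* Constants may now depend on $\delta$. By (B8) and (B10), $|b|$ is bounded away from 1. So $x_\pm$ lie in a fixed compact subinterval of $(0,\infty)$. On it, the first two derivatives of $\beta(x)-\frac\alpha2\ln(x+k^2)$ are $O(\alpha k^2+k^4)=o(\alpha)$. Also,

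$$x_\pm-\bar r=\pm w^2\frac{b-q}{1\pm q},\qquad x_++x_--2\bar r=O(b^2+q^2).$$

Taylor's formula, (B6), (B9) and Pinsker's inequality give

$$\Delta\le\frac\alpha2\ln\frac{1-b^2}{1-q^2}+o(\alpha)(b^2+q^2)-\frac{(q-\bar q)^2}2 .$$

By (B9) and the strict convexity of $\arcsin$ on $[0,1]$, there is $\eta=\eta(\delta)>0$ with $|\bar q|\le(1-2\eta)|b|$.

If $|q|\le(1-\eta)|b|$, the first term is at most $-\alpha\eta b^2/2$ and dominates the second. Otherwise $|q-\bar q|\ge\eta|q|$, and the first two terms are $O(\alpha q^2)$. In either case $\Delta\le0$ for small $\alpha$, again a contradiction.

### 5. Binary patterns

We claim that the expectations of $e^{-V(\sigma)-W(\sigma)}$ and $e^{-V(\sigma)-V(\tau)}$ change by factors of at most $\exp(\Lambda^{O(1)})$ when Gaussian entries are replaced by signs. We use Lindeberg replacement [17], keeping track of relative errors. Constants here may depend on $\alpha$.

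Fix $A$ and all the patterns but one, which we call $x\in\mathbb R^N$. Let $G(x)=e^{-\Psi(x)}$ be the weight divided by its value at $x=0$. Then $\Psi$ is a sum of one or two expressions, one for each configuration, of the form

$$SS'+\sum_i\rho_i\big(\sigma_ix_iS/\sqrt N\big)+\Lambda\big[\omega(u_0+S^2)-\omega(u_0)\big]+j\zeta(S). \tag{B11}$$

Here $j\in\{1,2\}$, $u_0$ is a constant, and $S=N^{-1/2}\sum_i\sigma_ix_i$. The sum $S'=N^{-1/2}\sum_ic_ix_i$, with constants $|c_i|\le C\Lambda$, collects the linear Taylor terms of the penalties $\phi$. The remainders $\rho_i$ are nonnegative by convexity. They satisfy $\rho_i(0)=\rho_i'(0)=0$, and their derivatives of orders two to four are bounded by $C\Lambda$.

Let the coordinates of $x$ be independent, each either a sign or a standard Gaussian. Jensen's inequality gives $EG\ge e^{-C\Lambda}$. In the other direction, $|SS'|\le S^4+|S'|^{4/3}$ and $S^4+\Lambda S^2-\zeta(S)\le C\Lambda^4$. Hence

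$$G\le\exp\Big(C\Lambda^4+\sum|S'|^{4/3}\Big), \tag{B12}$$

where the sum runs over the one or two configurations. Each $S'$ is sub-Gaussian with scale $C\Lambda$. So every fixed moment of the right side is at most $\exp(O(\Lambda^4))$.

Let $H=1+\max_i|x_i|+\sum(|S|+|S'|)$. Differentiating (B11) in one coordinate $x_l$ gives

$$|\partial_l^n\Psi|\le(\Lambda H)^CN^{-n/2},\qquad n=1,\dots,4 .$$

Only the sum of the $\rho_i$ over $i\ne l$ needs comment. Its arguments are linear in $x_l$, with slopes $\pm x_i/N$. Its first derivative is $O(\Lambda H^3N^{-1/2})$, because $|\rho_i'(u)|\le C\Lambda|u|$. Its higher derivatives are $O(\Lambda H^nN^{1-n})$. It follows that

$$|\partial_l^4G|\le(\Lambda H)^CN^{-2}G .$$

Now change the law of $x_l$. The first three moments agree, so $EG$ changes only through the two fourth-order Taylor remainders about $x_l=0$.

On $\{H\le\Lambda^5\}$, the function $G$ varies by a factor at most 2 along the Taylor segment. This event therefore contributes at most $\Lambda^{O(1)}N^{-2}EG$. Its complement has probability at most $e^{-c\Lambda^8}$. Along the segment $|S'|$ grows by at most $C\Lambda|x_l|$. By (B12) and the Cauchy–Schwarz inequality, the complement contributes at most

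$$\exp\big(O(\Lambda^4)-c\Lambda^8/2\big)\le N^{-2}EG .$$

Each replacement thus changes the expectation by a factor $1+O(\Lambda^{C}N^{-2})$, uniformly in the variables held fixed. There are $\alpha N^2$ replacements, which proves the claim. Together with (B4) and (B7), it proves Lemma 2. ∎

## Appendix C: Construction of the Spurious Fixed Points

We prove the lower bound in Theorem 3(b). Write

$$kA=k_0A_0+\Lambda^{-1/2}A_1,\qquad k_0^2=k^2-1/\Lambda ,$$

where $A_0$ and $A_1$ are independent copies of $A$. Let $J_0$ be the matrix (1) built from $\Xi$ and $k_0A_0$. We apply Lemma 2 to $J_0$, taking $K\ge\Lambda$. The exponent $C$ below may increase from line to line.

### 1. Almost stable states exist with probability at least $e^{-4K}$

Let $Z'=\sum_\sigma e^{-V}\mathbf 1\{W\le2K\}$. By (5),

$$EZ'\ge e^{Ns-K}-e^{-2K}e^{Ns+K/2}\ge\tfrac12e^{Ns-K},\qquad EZ'^2\le e^{2Ns+K}.$$

By the Paley–Zygmund inequality, the event $\mathcal E=\{Z'\ge e^{Ns-K}/4\}$ has probability at least $e^{-4K}$. On $\mathcal E$ there are at least $e^{Ns-K}/4$ configurations with $W\le2K$. Each of them satisfies

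$$\max_\mu|m_\mu|\le\Lambda^C/\sqrt N,\qquad\#\{i:\lambda_i<\kappa/2\}\le\Lambda^C. \tag{C1}$$

### 2. They exist with high probability

Let $(\Xi',A_0')$ have the law of $(\Xi,A_0)$ conditioned on $\mathcal E$. Its relative entropy with respect to the original law is at most $4K$. We couple the two laws by Marton's method [18].

Generate $\Xi$ and $\Xi'$ one entry at a time. Let $b_{i\mu}$ be the conditional mean of the next entry of $\Xi'$ given the past. Couple that entry to a fresh uniform sign, so that they disagree with probability $|b_{i\mu}|/2$. The chain rule and Pinsker's inequality give $\sum Eb_{i\mu}^2\le8K$.

Let $n_i$ count the disagreements in row $i$, and put $\pi_i=\sum_\mu|b_{i\mu}|/2$. The difference $n_i-\pi_i$ is a sum of martingale increments, with variance at most $E\pi_i$. Therefore

$$En_i^2\le2E\pi_i^2+2E\pi_i\le1+\frac{3p}4\sum_\mu Eb_{i\mu}^2 .$$

The same argument applies to the number $n^\mu$ of disagreements in column $\mu$. Hence

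$$E\Big[\sum_in_i^2+\sum_\mu(n^\mu)^2\Big]=O(NK).$$

Talagrand's inequality [19] states that a law of relative entropy $D$ with respect to a standard Gaussian vector can be coupled to that vector with mean squared distance at most $2D$. Apply it to $A_0'$, conditionally on the two pattern matrices. It gives a matrix $A_0$, independent of $\Xi$, with $E\,N\|A_0-A_0'\|_F^2\le16K$.

By Markov's inequality, whp

$$\frac1N\sum_in_i^2+\frac1N\sum_\mu(n^\mu)^2+N\|A_0-A_0'\|_F^2\le\Lambda^C .$$

Let $\sigma$ satisfy (C1) in the primed network, with overlaps $m'$. We have

$$(J_0-J_0')\sigma=(\Xi-\Xi')m'+\Xi(m-m')+k_0(A_0-A_0')\sigma .$$

Coordinate $i$ of the first term is at most $2n_i\Lambda^C/\sqrt N$ in modulus, and $|m_\mu-m'_\mu|\le2n^\mu/N$. Since $\|\Xi\|\le L\sqrt N$ whp, the whole vector has Euclidean norm at most $\Lambda^C$, simultaneously for all such $\sigma$. Only polylogarithmically many of its coordinates can exceed $\kappa/4$ in modulus.

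Thus whp the unconditioned network $J_0$ has at least $e^{Ns-K}/4$ configurations satisfying (C1), with $\kappa/4$ in place of $\kappa/2$.

### 3. One update makes them exact

Fix one of these configurations and add $\Lambda^{-1/2}A_1$. Each stability receives a centered Gaussian term of variance $(1-1/N)/\Lambda$. With probability $1-o_N(1)$, all these terms are smaller than $\kappa/8$ in modulus. At each of the at most $\Lambda^C$ exceptional sites, the probability that the new stability lies in $[-N^{-1/4},N^{-1/4}]$ is $O(\sqrt\Lambda\,N^{-1/4})$.

Apply Markov's inequality to the fraction of configurations that fail one of these tests. Whp at least half of the configurations have at most $\Lambda^C$ unstable neurons and satisfy

$$|(J\sigma)_i|>N^{-1/4}\qquad\text{for all }i.$$

Whp we also have $\max_{i,j}|J_{ij}|\le\Lambda/\sqrt N$. For each such configuration let $\hat\sigma=\mathrm{sgn}(J\sigma)$. It differs from $\sigma$ at no more than $\Lambda^C$ sites, so every field changes by at most $2\Lambda^{C+1}/\sqrt N<N^{-1/4}$. No field changes sign, and $\hat\sigma$ is a fixed point. Its overlaps are all smaller than $N^{-1/3}$ in modulus.

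Each $\hat\sigma$ arises from at most $(N+1)^{\Lambda^C}=e^{o(N)}$ configurations. Whp there are therefore at least $e^{Ns-o(N)}$ such fixed points, with $s=\frac12(k_c^2-k^2)+o(\alpha)$. Together with Appendix A.3, this proves Theorem 3. ∎

## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).

[2] G. Parisi, J. Phys. A **19**, L675 (1986).

[3] M. P. Singh, Z. Chengxiang and C. Dasgupta, Phys. Rev. E **52**, 5261 (1995).

[4] Z. Chengxiang, C. Dasgupta and M. P. Singh, Neural Comput. **12**, 865 (2000).

[5] M. P. Singh, *Synchronous dynamics of a Hopfield model with random asymmetric interactions*, arXiv:cond-mat/0307132.

[6] E. Gardner, J. Phys. A **19**, L1047 (1986).

[7] A. Treves and D. J. Amit, J. Phys. A **21**, 3155 (1988).

[8] H. Gutfreund, J. D. Reger and A. P. Young, J. Phys. A **21**, 2775 (1988).

[9] C. M. Newman, Neural Networks **1**, 223 (1988).

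[10] J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).

[11] V. Gayrard, *Mixed memories in Hopfield networks*, arXiv:2504.04879.

[12] Y. Dandi, D. Gamarnik and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality*, arXiv:2305.03591.

[13] D. Minzer, A. Sah and M. Sawhney, *On perfectly friendly bisections of random graphs*, arXiv:2305.03543.

[14] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. (Springer, 2010), Ch. 5.

[15] B. Laurent and P. Massart, Ann. Statist. **28**, 1302 (2000), Lemma 1.

[16] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), Ch. VII.

[17] S. Chatterjee, Ann. Probab. **34**, 2061 (2006).

[18] K. Marton, IEEE Trans. Inf. Theory **32**, 445 (1986).

[19] M. Talagrand, Geom. Funct. Anal. **6**, 587 (1996).
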